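# Oracle Complexity, Fat Shattering and a Hidden Point in a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower bound of Srebro & Sridharan (2012) on the oracle complexity of convex optimization in terms of fat-shattering dimension is revisited. We give a short geometric proof, with the same constants and for every local oracle. The objective is the $\ell_\infty$ distance to a hidden point of a cube. In the worst case each query removes just one dimension from the box of possible hidden points, and the triangle inequality finishes the argument.

## 1 Introduction

In convex optimization one is given a convex set $\mathcal{W}$ and an accuracy $\beta>0$, and must find, for an unknown convex function $f$, a point $\mathbf{w}\in\mathcal{W}$ with

$$f(\mathbf{w})-\inf_{\mathcal{W}} f\le\beta .$$

In the model of Nemirovski & Yudin (1978), an algorithm learns about $f$ from an oracle that describes it near a query point, and its cost is the number of queries. Suppose the sub-gradients of $f$ lie in a centrally symmetric set $\mathcal{X}$. The main theorem of Srebro & Sridharan (2012) says that the cost is then at least the fat-shattering dimension, at scale $2\beta$, of the linear predictors $\mathcal{W}$ on the inputs $\mathcal{X}$ (see also Sridharan (2012), Section 9.2).

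Their proof follows Nemirovski & Yudin (1978). It assembles a hard function one affine piece at a time, answers each query from the unfinished function, and then argues that the finished function would have produced the same run. For arbitrary local oracles the pieces must also be perturbed, as in Guzmán & Nemirovski (2015).

This paper gives a proof in which no function is assembled. All the objectives are translates of one seminorm, and the only object we track is a box of minimizers that the algorithm has not yet told apart.

The ingredients have a history. Viewing shattering as a cube in a coordinate projection is standard, and our sign-pattern argument for it is of the kind used by Mendelson & Schechtman (2004, Lemma 3.1). Our choice of the farthest facet is the geometric form of the largest-coordinate rule of Nemirovski & Yudin (1978). Nested boxes appear in the classical lower bound for the feasibility problem (Nesterov (2004)), and ending with two indistinguishable instances is routine in information-based complexity. Fernández *et al.* (2019) study the search for a hidden point from $\ell_\infty$ distances on an integer grid. Their lower bound counts the possible distance values, so it does not cover general local oracles. Our contribution is to combine these ingredients into a direct proof of the exact bound.

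Section 2 fixes the model. Section 3 contains the whole proof, and Subsection 3.1 compares it with the earlier ones. Section 4 reads the hard instances as learning problems.

## 2 Convex Optimization With Local Oracles

Let $\mathcal{B}$ be a real topological vector space, $\mathcal{B}^\star$ its continuous dual, $\mathcal{W}\subset\mathcal{B}$ a non-empty convex set, and $\mathcal{F}$ a class of convex functions on $\mathcal{W}$.

**Definition 1.** A *local oracle* is a map $\mathcal{O}$ from $\mathcal{W}\times\mathcal{F}$ to an arbitrary set of answers, such that $\mathcal{O}(\mathbf{w},f)=\mathcal{O}(\mathbf{w},f')$ whenever $f$ and $f'$ agree on a neighborhood of $\mathbf{w}$.

**Definition 2.** An *algorithm* is a map $\mathbf{A}$ from finite sequences of answers to $\mathcal{W}$. Its run on $f$ is

$$\mathbf{w}_t=\mathbf{A}(\mathrm{I}_1,\dots,\mathrm{I}_{t-1}),\qquad \mathrm{I}_t=\mathcal{O}(\mathbf{w}_t,f),\qquad t=1,2,\dots$$

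and its output after $m$ queries is $\mathbf{w}_{m+1}$. The *oracle complexity* $m(\beta,\mathcal{F})$ is the least $m$ for which some local oracle and some algorithm achieve $f(\mathbf{w}_{m+1})-\inf_{\mathcal{W}}f\le\beta$ for all $f\in\mathcal{F}$. It is infinite if there is no such $m$.

### 2.1 Lipschitz Objectives

Let $\mathcal{X}\subset\mathcal{B}^\star$ be centrally symmetric, that is, $\mathcal{X}=-\mathcal{X}$. We consider the class

$$\mathcal{F}_{\rm Lip}(\mathcal{W},\mathcal{X})=\{f:\mathcal{W}\to\mathbb{R}\ \mid\ f\text{ is convex and has a sub-gradient in }\mathcal{X}\text{ at every point}\}.$$

Like Srebro & Sridharan (2012), we use only the fact that this class contains every finite maximum of affine functions with slopes in $\mathcal{X}$. This holds because the slope of a piece attaining the maximum is a sub-gradient.

## 3 The Lower Bound

We recall the dimension introduced by Kearns & Schapire (1990), for the class $\mathrm{lin}(\mathcal{W},\mathcal{X})$ of functions $\mathbf{x}\mapsto\langle\mathbf{w},\mathbf{x}\rangle$ on $\mathcal{X}$ with $\mathbf{w}\in\mathcal{W}$.

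**Definition 3.** Points $\mathbf{x}_1,\dots,\mathbf{x}_d\in\mathcal{X}$ are *$\gamma$-shattered* if there are $s_1,\dots,s_d\in\mathbb{R}$ and, for each $\epsilon\in\{\pm1\}^d$, a point $\mathbf{u}_\epsilon\in\mathcal{W}$ with

$$\epsilon_i\big(\langle\mathbf{u}_\epsilon,\mathbf{x}_i\rangle-s_i\big)>\gamma/2\qquad\text{for all } i .$$

The supremum of such $d$ is $\mathrm{fat}_\gamma(\mathrm{lin}(\mathcal{W},\mathcal{X}))$.

**Theorem 1** (Srebro & Sridharan (2012), Theorem 1)**.** *If $\mathcal{W}\subset\mathcal{B}$ is convex, $\mathcal{X}\subset\mathcal{B}^\star$ is centrally symmetric and $\beta>0$, then*

$$m(\beta,\mathcal{F}_{\rm Lip}(\mathcal{W},\mathcal{X}))\ \ge\ \mathrm{fat}_{2\beta}(\mathrm{lin}(\mathcal{W},\mathcal{X})).$$

*Proof.* Fix a local oracle, an algorithm and $2\beta$-shattered points $\mathbf{x}_1,\dots,\mathbf{x}_d$. Put $T(\mathbf{w})=(\langle\mathbf{w},\mathbf{x}_i\rangle-s_i)_{i\le d}$ and $r=\min_{\epsilon,i}\epsilon_iT_i(\mathbf{u}_\epsilon)>\beta$.

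**The cube.** Let $Q_0=[-r,r]^d$. If $z\in Q_0$ and $\lambda\in\mathbb{R}^d$ has sign pattern $\epsilon$ (zeros counting as positive), then $\lambda\cdot z\le r\|\lambda\|_1\le\lambda\cdot T(\mathbf{u}_\epsilon)$. No hyperplane therefore strictly separates $z$ from the points $T(\mathbf{u}_\epsilon)$, so $z$ lies in their convex hull, and hence in $T(\mathcal{W})$. Thus

$$f_z(\mathbf{w})=\|T(\mathbf{w})-z\|_\infty$$

has minimum $0$ on $\mathcal{W}$. It belongs to $\mathcal{F}_{\rm Lip}(\mathcal{W},\mathcal{X})$, since its affine pieces have slopes $\pm\mathbf{x}_i$.

**Each query removes one dimension.** Call a product of $d$ compact intervals a *$k$-box* if $k$ of them are longer than $2\beta$ and the others are single points. We show by induction on $t\le d$ that

> there is a $(d-t)$-box $Q_t\subset Q_0$ such that the first $t$ answers are the same for all $f_z$ with $z\in Q_t$.

For $t=0$ take the cube. Given $Q_{t-1}$, the query $\mathbf{w}_t$ is the same for all $z\in Q_{t-1}$. Write $v=T(\mathbf{w}_t)$. Among the facets $\{z_i=c\}$ of $Q_{t-1}$, where $c$ is an endpoint of a non-degenerate interval, choose one with $|v_i-c|$ largest. Let $Q_t$ be a $(d-t)$-box in its relative interior: fix $z_i=c$, and trim both ends of every other non-degenerate interval slightly.

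If $z\in Q_t$ and coordinate $j$ varies on $Q_t$, then $z_j$ lies strictly between its old endpoints, so

$$|v_j-z_j|<|v_i-c|=|v_i-z_i| .$$

By continuity of $T$, the varying coordinates can be dropped, near $\mathbf{w}_t$, from the maximum defining $f_z$. What remains does not depend on $z\in Q_t$. By locality, neither does the $t$-th answer.

**Two points survive.** After $m<d$ queries, $Q_m$ contains points $z,z'$ with $\|z-z'\|_\infty>2\beta$. The algorithm has the same output $\mathbf{w}$ on $f_z$ and $f_{z'}$, and

$$f_z(\mathbf{w})+f_{z'}(\mathbf{w})\ \ge\ \|z-z'\|_\infty\ >\ 2\beta .$$

Both minima are $0$, so the error exceeds $\beta$ on one of the two functions. Hence at least $d$ queries are needed. □

### 3.1 Comparison With Earlier Proofs

Srebro & Sridharan (2012) work with the $2^d$ functions $g_\epsilon(\mathbf{w})=\max_i\,(-\epsilon_iT_i(\mathbf{w}))$. As printed, their argument passes over queries at which several pieces tie. Ties cannot be handled within that family, as the following example shows.

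**Example 1** (Ties)**.** Let $\mathcal{W}=[-1,1]^d$ with $d\ge2$, let $\mathcal{X}=\{\pm\mathbf{e}_1,\dots,\pm\mathbf{e}_d\}$, and let $\beta<1$. The coordinate vectors are $2\beta$-shattered, with $T$ the identity. The oracle returning the whole sub-differential is local, and $\partial g_\epsilon(0)=\mathrm{conv}\{-\epsilon_i\mathbf{e}_i : i\le d\}$. This set determines $\epsilon$, which minimizes $g_\epsilon$. So one query solves the entire family.

The repair is known. Guzmán & Nemirovski (2015, Proposition 2 of the arXiv version) use functions of the form

$$\max_{t\le d}\ \big\{\xi_t\,T_{\sigma(t)}(\mathbf{w})-(t-1)\delta\big\},$$

with the permutation $\sigma$ and signs $\xi_t$ chosen adaptively. Braun *et al.* (2017) use random perturbations and information theory instead. The argument of Guzmán and Nemirovski, with its smoothing removed and $\delta$ taken small, is the simplest complete earlier proof of Theorem 1 that we know. Relative to it, three things disappear.

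1. **The auxiliary objectives and the replay.** The earlier proof records a permutation, a sign sequence and $d$ partial maxima. It must then verify that the run built from the partial maxima is the run on the final function. Here every answer is a true answer for every surviving instance, so consistency is just the inclusion $Q_t\subset Q_{t-1}$.
2. **The perturbation of the objective.** No offsets have to be scheduled over the rounds or charged to the final error. Their role is played by passing to the relative interior of a facet.
3. **The closing estimates.** The earlier proof bounds the constructed function from below at the output, and its infimum from above. Here all minima are $0$ from the start, and one triangle inequality suffices.

The price is the separation argument at the beginning. It uses the convexity of $\mathcal{W}$, which the theorem assumes but the earlier argument does not need.

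## 4 Learning With Linear Predictors

The sample complexity bounds of Srebro & Sridharan (2012, Corollary 4) use Theorem 1 only through its statement, so they are unaffected by the change of proof. The new hard instances are also learning problems themselves: they are noiseless regression problems with the largest residual as the objective.

**Corollary 2.** *Let $\mathcal{W}$ be convex and let $\mathbf{x}_1,\dots,\mathbf{x}_d$ be $2\beta$-shattered. The class of objectives*

$$\mathbf{w}\mapsto\max_{i\le d}\,\big|\langle\mathbf{w},\mathbf{x}_i\rangle-y_i\big|,\qquad\text{where } y_i=\langle\mathbf{u},\mathbf{x}_i\rangle\text{ for some }\mathbf{u}\in\mathcal{W},$$

*has oracle complexity at least $d$ at accuracy $\beta$.*

*Proof.* For $z\in Q_0$, choose $\mathbf{u}\in\mathcal{W}$ with $T(\mathbf{u})=z$. The corresponding objective is $f_z$, and the proof of Theorem 1 uses no other functions. □

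The lower bound therefore holds even when the algorithm knows the optimal value and knows the objective up to a translation.

## 5 Discussion

The proof explains why a quantity from learning theory bounds the cost of optimization. The fat-shattering dimension is the dimension of a cube in which a minimizer can hide, and a local query can be made to remove only one of those dimensions. We have treated only the main theorem of Srebro & Sridharan (2012), in its deterministic model, and not their separate bound for uniformly convex objectives.

Srebro and Sridharan also asked whether fat shattering bounds the oracle complexity from above. Bullins *et al.* (2026) give a partial answer. Under a minimax assumption they obtain an upper bound in terms of the sequential fat-shattering dimension, and they show that Theorem 1 is tight up to logarithmic factors for high-dimensional non-dual $\ell_p/\ell_q$ problems. The argument given here does not address that direction.

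## References

Braun, G., Guzmán, C., & Pokutta, S. 2017. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, **63**(7). arXiv:1407.5144.

Bullins, B., Guzmán, C., Martínez-Rubio, D., & Molina, M. 2026. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

Fernández V, M., Woodruff, D. P., & Yasuda, T. 2019. The query complexity of Mastermind with $\ell_p$ distances. *APPROX/RANDOM*, 1:1–1:11. arXiv:1909.10668.

Guzmán, C., & Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31**(1), 1–14. arXiv:1307.5001.

Kearns, M. J., & Schapire, R. E. 1990. Efficient distribution-free learning of probabilistic concepts. *31st Annual Symposium on Foundations of Computer Science*, 382–391.

Mendelson, S., & Schechtman, G. 2004. The shattering dimension of sets of linear functionals. *Annals of Probability*, **32**(3A), 1746–1770.

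Nemirovski, A., & Yudin, D. 1978. *Problem complexity and method efficiency in optimization*. Nauka, Moscow. English translation: Wiley, 1983.

Nesterov, Y. 2004. *Introductory lectures on convex optimization*. Kluwer.

Srebro, N., & Sridharan, K. 2012. On convex optimization, fat shattering and learning. Manuscript, https://home.ttic.edu/~karthik/optfat.pdf.

Sridharan, K. 2012. *Learning from an optimization viewpoint*. PhD thesis. arXiv:1204.4145.
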